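\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\htau}{\hat{\tau}}

\allowdisplaybreaks

\begin{document}
\title{Binary variance control in homogeneous kinetic traffic models with non-linear interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tosin and Zanella proved that driver-assist vehicles with a binary variance control lower the speed variance in a space homogeneous Fokker-Planck traffic model with affine interactions and a specific diffusion coefficient. We extend their theorem to models whose moment equations are not closed. First, we allow any admissible Lipschitz interaction which drives a stream strictly away from the extreme speeds, and a class of diffusion coefficients with $C^{1,1}$ square. If the effective penetration rate $p^\ast$ exceeds a threshold independent of the initial data, the control divides the variance by at least $1+cp^\ast\min\{\tau,\,1\}$ at every time $\tau$. This order is optimal and the threshold cannot be removed. For smoother coefficients, and a control which is not too cheap, the estimate holds also for the Boltzmann-type equation. Second, we characterise the admissible Lipschitz interactions for which the Fokker-Planck model propagates the convex order between the controlled and uncontrolled distributions at every penetration rate, and likewise for the two monotone convex orders. For the first of these classes, and a semiconvex squared diffusion coefficient, we obtain a sharp lower bound on the risk mitigation factor.

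\medskip

\noindent{\bf Keywords:} Kinetic traffic models, driver-assist control, speed variance, convex order \\

\noindent{\bf Mathematics Subject Classification:} 35Q20, 35Q84, 35Q93, 60E15, 90B20
\end{abstract}

\section{Introduction}
Kinetic equations turn the rules followed by pairs of agents into an evolution law for the statistics of a whole population~\cite{PT,Toscani}. In vehicular traffic they make it possible to ask how a device installed on a fraction of the vehicles affects the entire stream. A quantity of particular interest is the dispersion of the speeds, which is commonly used as an indicator of road risk.

In~\cite{TZ19} Tosin and Zanella studied the \textit{binary variance control}, by which an equipped vehicle reduces its speed gap from the vehicle ahead. The strength of this control in their Fokker-Planck model is measured by an \textit{effective penetration rate} $p^\ast$. They proved~\cite[Theorem~3.3]{TZ19} that, if the controlled and uncontrolled streams start with the same mean speed and energy, then they keep the same mean speed and the controlled one never has the larger variance. The interaction function is assumed to be affine and the diffusion coefficient proportional to $\sqrt{v(1-v)}$, where $v\in[0,\,1]$ is the speed. In this case the first two moments solve a closed system of ordinary differential equations, on which the proof relies. Closure is generally lost if the response of the drivers saturates, differs between braking and acceleration, or has a speed-dependent sensitivity as in follow-the-leader models~\cite{GHR}.

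The same conclusion had been proposed in~\cite{TZ18} for a discontinuous interaction function. The computation there is formal, since it identifies interaction integrals evaluated along two different solutions. Later works estimated the speed variance at the explicit equilibrium of a headway model~\cite{PTZ}, studied the damping of uncertain traffic diagrams~\cite{TZ21}, and derived second order and multilane hydrodynamic models~\cite{BKZ,CPT,DTZ}. For general bounded interactions, \cite[Theorem~3.4]{TZ19} bounds the equilibrium variance by a multiple of $1/p^\ast$ under a different strategy, the desired speed control. A bound of this kind does not compare the two evolutions, because the uncontrolled variance may itself be arbitrarily small at early times. We are not aware of a comparison valid at all times in the absence of moment closure.

In this paper we prove two such comparisons. The first, Theorem~\ref{theo:FP}, keeps the hypothesis of~\cite{TZ19} on the initial moments and applies to every admissible Lipschitz interaction for which a standing stream accelerates and a stream at maximum speed decelerates. The squared diffusion coefficient has to be of class $C^{1,1}$, positive inside the speed interval and not too flat at its ends. Above a threshold on $p^\ast$ which does not depend on the initial data, the variance at time $\tau$ is divided by at least $1+cp^\ast\min\{\tau,\,1\}$. The difficulty is that the control now displaces the mean speed, and with it the intensity of the noise. We overcome it by bounding the \textit{relative} change of this intensity uniformly in $p^\ast$. Under further assumptions on the coefficients and on the cost of the control, the method applies also before the Fokker-Planck limit (Theorem~\ref{theo:Boltz}). A threshold is unavoidable: there are quadratic interactions for which the control multiplies the variance by an arbitrarily large factor (Proposition~\ref{prop:counter}).

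The second comparison, Theorem~\ref{theo:convex}, has no threshold and concerns all convex functions of the speed at once. For any $\frac12$-H\"older diffusion coefficient vanishing at the extreme speeds, it gives a necessary and sufficient condition on the interaction for the convex order between the two streams to persist at every penetration rate. The condition is met by affine interactions, so that the theorem of~\cite{TZ19} is a special case, and also by saturating ones. If the squared diffusion coefficient is semiconvex, the risk mitigation formula which~\cite{TZ19} obtains from an explicit equilibrium extends to this whole class as a lower bound (Theorem~\ref{theo:factor}).

Convex comparison of diffusions goes back to Hajek~\cite{Hajek}, and the propagation of convexity by one-dimensional diffusions is well known~\cite{EJS,JP}. The closest results for non-linear equations are those of Liu and Pag\`es, who treat the convex order for a common affine drift~\cite{LP23} and the increasing convex order for pointwise ordered drifts, one of which is convex~\cite{LP22}. Like them, we compare time discretisations and pass to the limit. Our two drifts, however, are neither ordered nor, in general, convex. We exploit instead the binary structure of the model, applying majorisation~\cite{MOA} to the two speeds of an interacting pair. Comparison principles of a related kind are known for radial solutions of aggregation equations~\cite{KY}.

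The rest of the paper proceeds as follows. Section~\ref{sect:model} recalls the model and constructs its solutions. Section~\ref{sect:variance} deals with the variance for general interactions and Section~\ref{sect:convex} with convex risk indicators. Section~\ref{sect:examples} applies the results to some car-following rules and contains the counterexample. Section~\ref{sect:conclusions} collects the conclusions.

\section{Homogeneous kinetic model with binary control}
\label{sect:model}
In this section we fix the setting, which is that of~\cite{TZ19}. The traffic density is a constant parameter of the homogeneous model and is omitted from the notation. Speed distributions are probability measures on $[0,\,1]$.

\subsection{Boltzmann-type and Fokker-Planck equations}
A vehicle with speed $v$, following one with speed $w$, acquires the speed
\begin{equation}
	v'=(1-\theta\Theta)\bigl(v+\gamma I(v,\,w)\bigr)+\theta\Theta w+D(v)\eta,
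	\qquad \theta:=\frac{\gamma^2}{\nu+\gamma^2},
	\label{eq:binary}
\end{equation}
while $w$ is unchanged. Here $I$ is the interaction function, $\gamma\in(0,\,1]$ the interaction strength and $\nu>0$ the penalisation of the control. The Bernoulli variable $\Theta$ equals $1$ with probability $p$, the penetration rate. The fluctuation $\eta$ is centred, has variance $\sigma^2=\lambda\gamma$ with $\lambda>0$ fixed, and is independent of $\Theta$. On the time scale $\tau$ of~\cite{TZ19} the controlled distribution $f^\ast$ solves the Boltzmann-type equation
\begin{equation}
	\frac{d}{d\tau}\int\varphi\,df^\ast
		=\frac{1}{\gamma}\iint\E\left[\varphi(v')-\varphi(v)\right]df^\ast(v)\,df^\ast(w).
	\label{eq:Boltz}
\end{equation}
Set $\cD:=\lambda D^2$. The quasi-invariant limit $\gamma\to 0^+$, $\nu/\gamma\to\kappa>0$ leads to the Fokker-Planck equation
\begin{equation}
	\frac{d}{d\tau}\int\varphi\,df^\ast
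		=\iint\varphi'(v)\bigl(I(v,\,w)+p^\ast(w-v)\bigr)\,df^\ast(v)\,df^\ast(w)
		+\frac{1}{2}\int\cD\varphi''\,df^\ast,
	\label{eq:FP}
\end{equation}
where $p^\ast:=p/\kappa$. A solution to~\eqref{eq:FP} is a weakly continuous curve of probability measures which satisfies it, in time-integrated form, for all $\varphi\in C^2([0,\,1])$. The right-hand side is then continuous, so that $\int\varphi\,df^\ast$ is of class $C^1$ in $\tau\geq 0$.

We denote by $f$ a solution to the uncontrolled equation ($p=0$) and by
$$ V:=\int v\,df, \qquad E:=\int v^2\,df, \qquad S:=E-V^2 $$
its mean speed, energy and variance. The same quantities for $f^\ast$ are $V^\ast$, $E^\ast$, $S^\ast$. Throughout the paper the coefficients are \textit{admissible}, meaning that:
\begin{enumerate}[label=(A\arabic*)]
\item $\abs{I(v,\,w)-I(\bar v,\,\bar w)}\leq L(\abs{v-\bar v}+\abs{w-\bar w})$ and $I(0,\,w)\geq 0\geq I(1,\,w)$ for all values of the arguments in $[0,\,1]$;
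\item $D\geq 0$ is $\frac12$-H\"older continuous on $[0,\,1]$ and $D(0)=D(1)=0$.
\end{enumerate}
The conditions at $v=0,\,1$ are forced by the requirement that the uncontrolled rule~\eqref{eq:binary} keep the speed in $[0,\,1]$.

\subsection{Well-posedness and approximation}
Since $I+p^\ast(w-v)$ satisfies (A1) whenever $I$ does, it is enough to construct solutions for $p^\ast=0$. We use a splitting scheme which will serve again in Section~\ref{sect:convex}. Let $h=1/n$, $n\in\mathbb{N}$, with $hL\leq\frac12$.

The \textit{interaction step} maps $f$ to the image $G^I_hf$ of $f\otimes f$ under $(v,\,w)\mapsto v+hI(v,\,w)$. This map takes values in $[0,\,1]$, because (A1) gives $-Lv\leq I(v,\,w)\leq L(1-v)$.

For the \textit{diffusion step} let $r_j:=\cD(jh)/(2h^2)$, so that $r_0=r_n=0$, and let
$$ (\cA x)_j:=r_j(x_{j+1}-2x_j+x_{j-1}), \qquad j=0,\,\dots,\,n, $$
where terms multiplied by $r_0$ or $r_n$ are understood to be zero. This is the generator of a birth and death chain on the nodes $jh$. We define $T_h\varphi$ as the piecewise linear interpolant of $e^{h\cA}(\varphi(jh))_j$. The operator $T_h$ is positive and preserves constants, hence its adjoint $T_h^\top$ acts on probability measures.

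\begin{proposition} \label{prop:wp}
For every probability measure $f_0$, equation~\eqref{eq:FP} with $p^\ast=0$ has a unique solution $f$ with $f(0)=f_0$, and $(T_h^\top G^I_h)^{\lfloor\tau/h\rfloor}f_0\to f(\tau)$ weakly as $h\to 0^+$ for all $\tau\geq 0$. If $g$ is the solution with the same $D$ and $f_0$ but another admissible interaction function $\bar I$, then
\begin{equation}
	W_1(f(\tau),\,g(\tau))\leq\tau e^{2L\tau}\|I-\bar I\|_\infty,
	\label{eq:stab}
\end{equation}
where $W_1$ is the Wasserstein distance of order one.
\end{proposition}
\begin{proof}
Let $f$, $g$ be any solutions as in the statement. Set $b(\tau,\,v):=\int I(v,\,w)\,df(\tau)(w)$, define $\bar b$ in the same way from $\bar I$ and $g$, and extend $b$, $\bar b$, $D$ to $v\in\R$ by their boundary values. The superposition principle~\cite{Figalli,Trevisan} states that a weakly continuous probability solution of a linear Fokker-Planck equation with bounded Borel coefficients is the family of time marginals of a weak solution to the associated stochastic equation. Here the equations are
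$$ dX=b(\tau,\,X)\,d\tau+\sqrt{\lambda}D(X)\,dB, \qquad dY=\bar b(\tau,\,Y)\,d\tau+\sqrt{\lambda}D(Y)\,dB. $$
Their drifts are Lipschitz and their diffusion coefficient is $\frac12$-H\"older. By the Yamada-Watanabe theorems~\cite[Proposition~5.2.13 and Corollary~5.3.23]{KS} their solutions are pathwise unique and strong, so we may realise them with the same Brownian motion $B$ and with $X_0=Y_0$. The regularisation of the absolute value used in the proof of the first of these results gives
$$ \E\abs{X_\tau-Y_\tau}\leq\int_0^\tau\E\abs{b(s,\,X_s)-\bar b(s,\,Y_s)}ds
	\leq\int_0^\tau\left(2L\,\E\abs{X_s-Y_s}+\|I-\bar I\|_\infty\right)ds, $$
where we have used $W_1(f(s),\,g(s))\leq\E\abs{X_s-Y_s}$. Gronwall's inequality yields~\eqref{eq:stab}, and uniqueness is the case $\bar I=I$.

Now let $\varphi\in C^2([0,\,1])$. Uniformly on the nodes, $\cA\varphi=\frac12\cD\varphi''+o(1)$ as $h\to 0^+$. The chain is a martingale whose mean square displacement in time $s$ is at most $s\|\cD\|_\infty$, and $\cD\varphi''$ is uniformly continuous. Hence $e^{h\cA}\varphi-\varphi=\int_0^he^{s\cA}\cA\varphi\,ds=\frac h2\cD\varphi''+o(h)$ on the nodes. The error made in interpolating $\varphi$ is $O(h^2)$, so $T_h\varphi=\varphi+\frac h2\cD\varphi''+o(h)$ uniformly on $[0,\,1]$. The iterates $f_k:=(T_h^\top G_h^I)^kf_0$ therefore satisfy
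$$ \int\varphi\,d(f_{k+1}-f_k)=h\iint\varphi'(v)I(v,\,w)\,df_k\,df_k+\frac h2\int\cD\varphi''\,df_k+o(h) $$
uniformly in $k$. By the Arzel\`a-Ascoli argument, applied to each moment, every sequence $h\to 0^+$ has a subsequence along which $f_{\lfloor\tau/h\rfloor}$ converges weakly for all $\tau$ to a weakly continuous curve. Summing over $k$ and using dominated convergence shows that the limit is a solution. By uniqueness the whole family converges.
\end{proof}

\section{Variance reduction for general interactions}
\label{sect:variance}
In this section we impose no convexity, symmetry or monotonicity on $I$. In addition to admissibility we assume:
\begin{enumerate}[label=(B\arabic*)]
\item $\alpha:=I(0,\,0)>0$ and $\beta:=-I(1,\,1)>0$;
\item $\cD\in C^{1,1}([0,\,1])$, $\cD>0$ in $(0,\,1)$ and $v(1-v)\abs{\cD'(v)}\leq M\cD(v)$ for some $M>0$.
\end{enumerate}
Condition (B2) holds for $D(v)=a(v)(v(1-v))^m$ with $a\in C^2([0,\,1])$ positive and either $m=\frac12$ or $m\geq 1$. We write
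$$ \htau:=\min\{\tau,\,1\}, $$
use a dot for time derivatives, and denote by $c$, $C$, $K$ positive constants which depend only on $I$ and $\cD$ and may change from one formula to the next.

\subsection{Estimates on the mean speed and the variance}
Let $g$ be a probability measure with mean $V$ and variance $S$. From $\abs{v-V}\leq v(1-V)+(1-v)V$ we get $\int\abs{v-V}\,dg\leq 2V(1-V)$, hence $\iint I\,dg\,dg$ differs from $I(V,\,V)$ by at most $4LV(1-V)$. Moreover $\abs{I(V,\,V)-\alpha}\leq 2LV$ and $\abs{I(V,\,V)+\beta}\leq 2L(1-V)$. Averaging the last two bounds with weights $1-V$ and $V$ we arrive at
\begin{equation}
	\abs{\iint I\,dg\,dg-\alpha(1-V)+\beta V}\leq 8LV(1-V).
	\label{eq:meanI}
\end{equation}
Furthermore, subtracting $I(V,\,w)$ or $I(v,\,V)$ from $I(v,\,w)$ we find
\begin{equation}
	\abs{\iint(v-V)I\,dg\,dg}\leq LS, \qquad \abs{\iint(w-V)I\,dg\,dg}\leq LS.
	\label{eq:cov}
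\end{equation}

The error in~\eqref{eq:meanI} vanishes at the extreme speeds. This gives a control of the mean speed on a logarithmic scale.

\begin{lemma} \label{lem:mean}
Assume (B1). Let $V\in C^1([0,\,+\infty);\,[0,\,1])$ satisfy
\begin{equation}
	\bigl\lvert\dot V-\alpha(1-V)+\beta V\bigr\rvert\leq 8LV(1-V).
	\label{eq:class}
\end{equation}
Then for $\tau>0$ we have $c\htau\leq V\leq 1-c\htau$, and $\ell:=\log\frac{V}{1-V}$ satisfies $\lvert\dot\ell\rvert\leq C/\htau$. If $V_1$, $V_2$ are two such functions with $V_1(0)=V_2(0)$, then $\abs{\ell_1-\ell_2}\leq C\htau$.
\end{lemma}
\begin{proof}
By~\eqref{eq:class},
\begin{equation}
	\dot V\geq\alpha-(\alpha+\beta+8L)V, \qquad \frac{d}{d\tau}(1-V)\geq\beta-(\alpha+\beta+8L)(1-V),
	\label{eq:inward}
\end{equation}
which gives the bounds on $V$. Dividing~\eqref{eq:class} by $V(1-V)$ we obtain
$$ \dot\ell=\frac{\alpha}{V}-\frac{\beta}{1-V}+r=F(\ell)+r, \qquad F(\ell):=\alpha(1+e^{-\ell})-\beta(1+e^{\ell}), $$
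with $\abs{r}\leq 8L$, whence the bound on $\dot\ell$. Since $F'\leq-2\sqrt{\alpha\beta}$, for almost every $\tau>0$
$$ \frac{d}{d\tau}\abs{\ell_1-\ell_2}\leq-2\sqrt{\alpha\beta}\abs{\ell_1-\ell_2}+16L. $$
To conclude it suffices that $\ell_1-\ell_2\to 0$ as $\tau\to 0^+$. This is clear if the common initial value lies in $(0,\,1)$. If it is $0$, then~\eqref{eq:class} gives $\dot V_1(0)=\dot V_2(0)=\alpha>0$, so $V_1/V_2\to 1$. The case of the initial value $1$ is symmetric.
\end{proof}

The next lemma turns a relative bound on the sources of variance into a relative bound on the variances. The factor $\sqrt{p^\ast}$ in~\eqref{eq:y} is needed only for the Boltzmann-type equation.

\begin{lemma} \label{lem:ode}
For every $K\geq 1$ there are $p_0\geq 1$ and $c_0>0$ with the following property. Let $p^\ast\geq p_0$, let $S,\,S^\ast\in C^1([0,\,+\infty))$ be non-negative with $S^\ast(0)\leq S(0)$, and let $y,\,y^\ast\in C^1((0,\,+\infty))$ be positive. If for $\tau>0$
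\begin{gather}
	\dot S\geq y-KS, \qquad \dot S^\ast\leq y^\ast-(2p^\ast-K)S^\ast, \label{eq:S} \\
	\abs{\dot y}\leq\frac{K}{\htau}y, \qquad \frac{y^\ast}{y}\leq\min\left\{K,\,1+K\sqrt{p^\ast}\,\htau\right\}, \label{eq:y}
\end{gather}
then $S^\ast\leq S/(1+c_0p^\ast\htau)$ for all $\tau\geq 0$.
\end{lemma}
\begin{proof}
For $s\in[\tau-\htau/2,\,\tau]$ we have $\min\{s,\,1\}\geq\htau/2$, hence $y(s)\geq e^{-K}y(\tau)$. The first inequality in~\eqref{eq:S} gives $S(\tau)\geq\int_{\tau-\htau/2}^\tau e^{-K(\tau-s)}y(s)\,ds$, and so
\begin{equation}
	\htau y\leq K_1S, \qquad K_1:=2e^{3K/2}.
	\label{eq:Slow}
\end{equation}
Set $c_0:=1/(1+KK_1)$, $\chi:=1+c_0p^\ast\htau$ and $\bar S:=S/\chi$. From~\eqref{eq:y} and~\eqref{eq:Slow},
$$ \chi y^\ast=y^\ast+c_0p^\ast\htau y^\ast\leq y+K\left(\sqrt{p^\ast}+c_0p^\ast\right)\htau y
	\leq y+KK_1\left(\sqrt{p^\ast}+c_0p^\ast\right)S. $$
Since $\dot\chi/\chi\leq c_0p^\ast$, for $\tau\neq 1$ it follows that
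\begin{align*}
	\chi\left(\frac{d\bar S}{d\tau}+(2p^\ast-K)\bar S-y^\ast\right)
		&\geq y+(2p^\ast-2K-c_0p^\ast)S-\chi y^\ast \\
	&\geq\left(p^\ast-KK_1\sqrt{p^\ast}-2K\right)S.
\end{align*}
Choose $p_0$ so that the last bracket is non-negative for all $p^\ast\geq p_0$. Then $e^{(2p^\ast-K)\tau}(\bar S-S^\ast)$ is non-decreasing, and it is non-negative at $\tau=0$.
\end{proof}

\subsection{Fokker-Planck model}

\begin{theorem}[Binary variance control, general interactions] \label{theo:FP}
Let $I$, $D$ be admissible and satisfy (B1), (B2). There exist $p_0,\,c_0>0$, depending only on $I$ and $\lambda D^2$, such that the following holds for~\eqref{eq:FP}. If $p^\ast\geq p_0$, $V^\ast(0)=V(0)$ and $E^\ast(0)\leq E(0)$, then
\begin{equation}
	S^\ast(\tau)\leq\frac{S(\tau)}{1+c_0p^\ast\min\{\tau,\,1\}} \qquad \text{for all } \tau\geq 0.
	\label{eq:main}
\end{equation}
The order is optimal: there is $c_1>0$, depending only on $I$ and $\lambda D^2$, such that for $f^\ast(0)=f(0)=\delta_{1/2}$ one has $S^\ast(\tau)\geq c_1S(\tau)/(1+p^\ast\min\{\tau,\,1\})$ for all $p^\ast,\,\tau\geq 0$.
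\end{theorem}
\begin{proof}
The choices $\varphi(v)=v,\,v^2$ in~\eqref{eq:FP} give
\begin{equation}
	\dot V^\ast=\iint I\,df^\ast\,df^\ast, \qquad
	\dot S^\ast=\int\cD\,df^\ast+2\iint(v-V^\ast)I\,df^\ast\,df^\ast-2p^\ast S^\ast.
	\label{eq:moments}
\end{equation}
Let $y:=\cD(V)$ and $y^\ast:=\cD(V^\ast)$. Taylor's formula at $V^\ast$ shows that $\abs{\int\cD\,df^\ast-y^\ast}\leq\frac12\|\cD''\|_\infty S^\ast$. Together with~\eqref{eq:cov}, and with the same computation for $p^\ast=0$, this yields
\begin{equation}
	\bigl\lvert\dot S^\ast+2p^\ast S^\ast-y^\ast\bigr\rvert\leq KS^\ast, \qquad \bigl\lvert\dot S-y\bigr\rvert\leq KS,
	\label{eq:twosided}
\end{equation}
and in particular~\eqref{eq:S}.

By~\eqref{eq:meanI}, both $V$ and $V^\ast$ satisfy~\eqref{eq:class}, whatever the value of $p^\ast$. By (B2), $\log\cD(v)$ is an $M$-Lipschitz function of $\log\frac{v}{1-v}$. Lemma~\ref{lem:mean} thus gives $\abs{\dot y}\leq Cy/\htau$ and $y^\ast\leq e^{C\htau}y$. For $p^\ast\geq 1$ these imply~\eqref{eq:y} after enlarging $K$, and~\eqref{eq:main} follows from Lemma~\ref{lem:ode}.

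If both data equal $\delta_{1/2}$, then~\eqref{eq:inward} confines $V^\ast$ to a compact subset of $(0,\,1)$ independent of $p^\ast$, so $y^\ast\geq c$. Using~\eqref{eq:twosided} and $1-e^{-x}\geq x/(1+x)$ for $x\geq 0$ we get
$$ S^\ast(\tau)\geq c\,\frac{1-e^{-(2p^\ast+K)\tau}}{2p^\ast+K}\geq\frac{c\htau}{1+(2p^\ast+K)\htau}. $$
On the other hand,~\eqref{eq:twosided}, $S(0)=0$ and $S\leq\frac14$ give $S\leq C\htau$. This proves the last assertion.
\end{proof}

In the original parameters the threshold reads $p\geq\kappa p_0$, so it is met at any given penetration rate $p>0$ by a sufficiently cheap control. The theorem does not assert that $V^\ast=V$, which is false in general, cf.\ Section~\ref{sect:examples}.

\begin{remark}[The regularity of $\cD$ is necessary]
Let $I$, $D$ be admissible, and suppose that for some $p^\ast$ we have $S^\ast\leq S$ at all times whenever the two data have the same mean and energy. Comparing~\eqref{eq:moments} with its uncontrolled version at $\tau=0$, and then exchanging the data, we find $\abs{\int\cD\,d(g_1-g_2)}\leq(2p^\ast+4L)h^2$ for all $g_1$, $g_2$ with equal means and variance $h^2$. For $0<h\leq\min\{v,\,1-v\}$ take
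$$ g_1=\tfrac12(\delta_{v-h}+\delta_{v+h}), \qquad g_2=(1-\epsilon)\delta_v+\epsilon\bigl((1-v)\delta_0+v\delta_1\bigr),
	\qquad \epsilon=\frac{h^2}{v(1-v)}. $$
Since (A2) implies $\cD(v)\leq Cv(1-v)$, we obtain $\cD(v+h)-2\cD(v)+\cD(v-h)=O(h^2)$ uniformly in $v$. Hence $\cD\in C^{1,1}([0,\,1])$.
\end{remark}

\subsection{Boltzmann-type model}
Before the quasi-invariant limit, the role of $p^\ast$ is played by
$$ p^\ast_\gamma:=\frac{p\theta(1-\theta)}{\gamma}=\frac{p\gamma\nu}{(\nu+\gamma^2)^2}, $$
which tends to $p/\kappa$ in that limit. We assume that~\eqref{eq:binary} keeps $v'$ in $[0,\,1]$ for both values of $\Theta$. When $D$ is Lipschitz and $\nu\geq\gamma^2$, this is true for instance if $\eta=\pm\sigma$ and $\gamma$ is small. Equation~\eqref{eq:Boltz} is then an ordinary differential equation in the space of measures, with a bounded quadratic right-hand side.

\begin{theorem}[Binary variance control, finite interaction strength] \label{theo:Boltz}
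Let $I$, $D$ be admissible and satisfy (B1), (B2), with $I\in C^{1,1}([0,\,1]^2)$ and $D$ Lipschitz. There exist $p_0,\,c_0>0$, depending only on $I$ and $\lambda D^2$, such that the following holds for~\eqref{eq:Boltz}. If the rule~\eqref{eq:binary} preserves $[0,\,1]$, $\nu\geq\gamma^2$, $p^\ast_\gamma\geq p_0$, $V^\ast(0)=V(0)$ and $E^\ast(0)\leq E(0)$, then~\eqref{eq:main} holds with $p^\ast_\gamma$ in place of $p^\ast$.
\end{theorem}
\begin{proof}
We verify~\eqref{eq:S} and~\eqref{eq:y} for $p^\ast_\gamma\geq 1$, with $K$ independent of $\gamma$, $\nu$, $p$. As $\theta\leq\frac12$, the number $\omega:=1-p\theta$ lies in $[\frac12,\,1]$. From~\eqref{eq:Boltz} we have $\dot V^\ast=\omega\iint I\,df^\ast\,df^\ast$. Squaring
$$ v'-V^\ast=(1-\theta\Theta)(v-V^\ast+\gamma I)+\theta\Theta(w-V^\ast)+D\eta $$
and averaging we also get
\begin{align*}
	\dot S^\ast &= \int\cD\,df^\ast+\E\left[(1-\theta\Theta)^2\right]\iint\left(2(v-V^\ast)I+\gamma I^2\right)df^\ast\,df^\ast \\
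	&\phantom{=} +2p\theta(1-\theta)\iint(w-V^\ast)I\,df^\ast\,df^\ast-2p^\ast_\gamma S^\ast.
\end{align*}
Apply~\eqref{eq:cov}, expand $\cD$ at $V^\ast$ and $I^2$ at $(V^\ast,\,V^\ast)$, and note that the expectation above is at most $1$, with equality for $p=0$. This gives~\eqref{eq:S} with
$$ y:=\cD_\gamma(V), \qquad y^\ast:=\cD_\gamma(V^\ast), \qquad \cD_\gamma(v):=\cD(v)+\gamma I^2(v,\,v). $$

By (B1), (B2) the function $\cD(v)+I^2(v,\,v)$ is positive on $[0,\,1]$, so $\cD_\gamma\geq c\gamma$. Consequently $v(1-v)\abs{\cD_\gamma'}\leq M\cD+C\gamma\leq C\cD_\gamma$. Both $V$ and $\tau\mapsto V^\ast(\tau/\omega)$ satisfy~\eqref{eq:class}, hence Lemma~\ref{lem:mean} gives, as before,
\begin{equation}
	\abs{\dot y}\leq\frac{C}{\htau}y, \qquad y^\ast(\tau)\leq e^{C\htau}y(\omega\tau).
	\label{eq:delay}
\end{equation}

It remains to estimate $z(\tau):=\sqrt{y(\omega\tau)/y(\tau)}$. First, $z\leq C$. For $\tau\leq 1$ this follows by integrating the first bound in~\eqref{eq:delay} over $[\omega\tau,\,\tau]$, and for $\tau\geq 1$ from the boundedness of $\ell$ on $[\frac12,\,+\infty)$. Second, $\sqrt{\cD_\gamma}$ is the Euclidean norm of $(\sqrt{\cD(v)},\,\sqrt{\gamma}I(v,\,v))$, so it is Lipschitz uniformly in $\gamma$. Since $\dot V$ is bounded and $y\geq c\gamma$,
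$$ z(\tau)\leq 1+C\frac{(1-\omega)\tau}{\sqrt{\gamma}}\leq 1+C\sqrt{p^\ast_\gamma}\,\tau, $$
where we have used $(p\theta)^2\leq p\theta(1-\theta)=\gamma p^\ast_\gamma$. Together the two bounds give $z\leq\min\{C,\,1+C\sqrt{p^\ast_\gamma}\,\htau\}$. A bound of the same form then holds for $e^{C\htau}z^2$, so~\eqref{eq:delay} implies~\eqref{eq:y}. Lemma~\ref{lem:ode} concludes the proof.
\end{proof}

\section{Risk mitigation at every penetration rate}
\label{sect:convex}
We return to the Fokker-Planck equation and look for interactions which require no threshold. Assumptions (B1), (B2) are not used in this section.

\subsection{Convex risk indicators}
Let $\cK_0$ be the cone of continuous convex functions on $[0,\,1]$, and let $\cK_+$, $\cK_-$ be its subcones of non-decreasing and non-increasing functions. For $i\in\{0,\,+,\,-\}$ we write
$$ g_1\preceq_ig_2 \quad\text{if}\quad \int\varphi\,dg_1\leq\int\varphi\,dg_2 \quad\text{for all } \varphi\in\cK_i. $$
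The convex order $\preceq_0$ implies equality of the means. It compares the variances, all absolute central moments of order at least one, and the mean excess $\int(v-k)_+\,dg$ over any speed limit $k$. Piecewise linear approximation shows that $g_1\preceq_+g_2$ if and only if these mean excesses are ordered for all $k\in[0,\,1]$, and that $g_1\preceq_0g_2$ if and only if, in addition, the means are equal.

We call a function of $(v,\,w)$ \textit{separately convex} (concave, affine) on a set if it has this property along every horizontal and vertical segment in that set. With $\Sigma(v,\,w):=I(v,\,w)+I(w,\,v)$, consider the conditions:
\begin{itemize}[leftmargin=3.5em]
\item[(C$_0$)] $\Sigma$ is separately affine on $[0,\,1]^2$, and $I$ is separately convex on $\{v\geq w\}$;
\item[(C$_+$)] $\Sigma$ is separately convex on $[0,\,1]^2$, and on $\{v\geq w\}$ the function $I$ is separately convex and non-decreasing in $w$;
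\item[(C$_-$)] $\Sigma$ is separately concave on $[0,\,1]^2$, and on $\{v\leq w\}$ the function $I$ is separately concave and non-decreasing in $w$.
\end{itemize}
Finally, an \textit{aligning feedback} is a Lipschitz function $U$ such that $U(v,\,w)=-U(w,\,v)$, and $U(v,\,w)\geq 0$ for $v\leq w$. Examples are $p^\ast(w-v)$ and its versions with a saturation or a dead zone. The function $I+U$ again satisfies (A1).

\begin{theorem}[Binary variance control, convex orders] \label{theo:convex}
Fix admissible $I$, $D$ and $i\in\{0,\,+,\,-\}$. For equation~\eqref{eq:FP} the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $I$ satisfies (C$_i$);
\item for every $p^\ast>0$ and all data with $f^\ast(0)\preceq_if(0)$, one has $f^\ast(\tau)\preceq_if(\tau)$ for all $\tau\geq 0$;
\item the same is true with $p^\ast(w-v)$ replaced by any aligning feedback $U$.
\end{enumerate}
When they hold, for a fixed initial datum $f^\ast(\tau)$ is non-increasing in $p^\ast$ with respect to $\preceq_i$.
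\end{theorem}
\begin{proof}
The reflection $v\mapsto 1-v$ replaces $I$ by $-I(1-v,\,1-w)$, preserves admissibility and the class of aligning feedbacks, and exchanges the cases $+$ and $-$. We may thus assume $i\in\{0,\,+\}$. Clearly (iii) implies (ii).

\textit{(i) implies (iii).} The orders are closed under weak convergence. By Proposition~\ref{prop:wp} it suffices to prove that, for small $h$,
\begin{equation}
	g_1\preceq_ig_2 \quad\Longrightarrow\quad G_h^{I+U}g_1\preceq_iG_h^Ig_2 \quad\text{and}\quad T_h^\top g_1\preceq_iT_h^\top g_2.
	\label{eq:steps}
\end{equation}

For $J\in\{I,\,I+U\}$ put $v_J:=v+hJ(v,\,w)$ and $w_J:=w+hJ(w,\,v)$. These are the speeds which the two vehicles acquire when each follows the other. Take $h$ so small that the Lipschitz constant of $hJ$, in the sense of (A1), is at most $\frac12$. Then $v\geq w$ implies $v_J\geq w_J$, so
$$ m_J(v,\,w):=\max\{v_J,\,w_J\}=
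	\begin{cases}
		w+hJ(w,\,v) & \text{if } v\leq w \\
		v+hJ(v,\,w) & \text{if } v\geq w.
	\end{cases} $$
The sign of $U$ gives $m_{I+U}\leq m_I$. Its antisymmetry shows that $N:=v_J+w_J=v+w+h\Sigma$ is the same for both choices of $J$.

Fix $w$. By (C$_i$), the function $m_I(\cdot,\,w)$ is convex on $[0,\,w]$, where its slopes are at most $\frac12$, and on $[w,\,1]$, where they are at least $\frac12$. It is therefore convex on $[0,\,1]$, and so is $N(\cdot,\,w)$. If $i=+$ both functions are also non-decreasing: for $m_I$ this follows from the monotonicity in (C$_+$), and for $N$ from $2hL\leq 1$. Hence for every $k$ the symmetric function
$$ \Psi_J(v,\,w):=(v_J-k)_++(w_J-k)_+=\max\{0,\,m_J-k,\,N-2k\} $$
belongs to $\cK_i$ in each variable when $J=I$, and $\Psi_{I+U}\leq\Psi_I$. It follows that
\begin{align*}
	2\int(v-k)_+\,d(G_h^{I+U}g_1)=\iint\Psi_{I+U}\,dg_1\,dg_1 &\leq \iint\Psi_I\,dg_1\,dg_1\leq\iint\Psi_I\,dg_1\,dg_2 \\
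	&\leq \iint\Psi_I\,dg_2\,dg_2=2\int(v-k)_+\,d(G_h^Ig_2).
\end{align*}
If $i=0$ the means agree as well, because the mean of $G_h^Jg$ is $\frac12\iint N\,dg\,dg$ and $N$ is separately affine. This proves the first relation in~\eqref{eq:steps}.

For the second, let $\dot x=\cA x$. The differences $y_j:=x_{j+1}-x_j$, $0\leq j\leq n-1$, and $z_j:=y_j-y_{j-1}$, $1\leq j\leq n-1$, solve
$$ \dot y_j=r_{j+1}(y_{j+1}-y_j)-r_j(y_j-y_{j-1}), \qquad \dot z_j=r_{j+1}z_{j+1}-2r_jz_j+r_{j-1}z_{j-1}. $$
Since $r_0=r_n=0$, these are closed linear systems. Their off-diagonal coefficients are non-negative, so they preserve non-negativity. Thus $T_h$ maps $\cK_i$ into itself, which completes the proof of~\eqref{eq:steps}.

\textit{(ii) implies (i).} Let $0\leq x<y\leq 1$ and $z\in[0,\,1]$. Take $\varphi\in\cK_i\cap C^2([0,\,1])$ with $\varphi''=0$ on $[x,\,y]\cup\{z\}$, and probability measures $\mu_1\preceq_i\mu_2$ supported in $[x,\,y]$ with $\int\varphi\,d\mu_1=\int\varphi\,d\mu_2$. Apply (ii) to
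$$ f^\ast(0)=(1-\epsilon)\delta_z+\epsilon\mu_1, \qquad f(0)=(1-\epsilon)\delta_z+\epsilon\mu_2. $$
The function $\int\varphi\,d(f^\ast-f)$ is non-positive and vanishes at $\tau=0$, so its initial derivative is non-positive. The diffusion does not contribute to this derivative. Letting $p^\ast\to 0^+$, dividing by $\epsilon$ and letting $\epsilon\to 0^+$ we obtain
\begin{equation}
	\int\bigl(\varphi'(v)I(v,\,z)+\varphi'(z)I(z,\,v)\bigr)\,d(\mu_1-\mu_2)(v)\leq 0.
	\label{eq:nec}
\end{equation}

Choose $\mu_1=\delta_{(x+y)/2}$ and $\mu_2=\frac12(\delta_x+\delta_y)$, and recall that continuous midpoint convex functions are convex. With $\varphi(v)=v$, inequality~\eqref{eq:nec} shows that $\Sigma(\cdot,\,z)$ is convex. If $i=0$ we can also take $\varphi(v)=-v$, so that $\Sigma(\cdot,\,z)$ is affine. For $z<x$, a function with $\varphi'(z)=0$ and $\varphi'=1$ on $[x,\,y]$ shows that $I(\cdot,\,z)$ is convex on $[z,\,1]$. For $z>y$, a function with $\varphi'=0$ on $[x,\,y]$ and $\varphi'(z)=1$ shows that $I(z,\,\cdot)$ is convex on $[0,\,z]$. If $i=+$, the last function can also be used with $\mu_1=\delta_x$ and $\mu_2=\delta_y$, which gives $I(z,\,x)\leq I(z,\,y)$. Hence (C$_i$) holds.

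For the final assertion let $0\leq p_1^\ast<p_2^\ast$. The function $I+p_1^\ast(w-v)$ satisfies (C$_i$), and we apply (ii) to it with the rate $p_2^\ast-p_1^\ast$.
\end{proof}

\begin{remark}
Every affine $I$ satisfies (C$_0$). If moreover $D(v)=a\sqrt{v(1-v)}$, then $V^\ast$ and $E^\ast$ solve a closed system, so they are unchanged when $f^\ast(0)$ is replaced by a datum $f(0)$ with the same mean and energy. Theorem~\ref{theo:convex} then gives $V^\ast=V$ and $S^\ast\leq S$, which is~\cite[Theorem~3.3]{TZ19} for admissible coefficients.
\end{remark}

\subsection{Risk mitigation factor}
Under (C$_0$) the convex order can take the place of moment closure, and it yields an explicit gain for all $p^\ast>0$.

\begin{theorem}[Risk mitigation factor] \label{theo:factor}
Let $I$, $D$ be admissible and let (C$_0$) hold. Let $\Gamma_1,\,\Gamma_2\geq 0$ be such that $I(v,\,w)+\Gamma_1v$ is non-decreasing in $v$ and $\cD(v)+2\Gamma_2v^2$ is convex, and set $\Gamma:=\Gamma_1+\Gamma_2$. If $p^\ast>0$ and $f^\ast(0)\preceq_0f(0)$, then the solutions to~\eqref{eq:FP} satisfy $V^\ast=V$ and
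\begin{equation}
	S^\ast(\tau)\leq S(\tau)-2p^\ast\int_0^\tau e^{-2(p^\ast+\Gamma)(\tau-s)}S(s)\,ds \qquad \text{for all } \tau\geq 0.
	\label{eq:factor}
\end{equation}
In particular, if $S(\tau)\to S_\infty>0$ as $\tau\to+\infty$, then
\begin{equation}
	q:=\liminf_{\tau\to+\infty}\frac{S(\tau)-S^\ast(\tau)}{S(\tau)}\geq\frac{p^\ast}{p^\ast+\Gamma}.
	\label{eq:q}
\end{equation}
Both are equalities if $I=Av+Bw+C$, $D(v)=a\sqrt{v(1-v)}$, $\Gamma_1=-A$, $\Gamma_2=\lambda a^2/2$ and $f^\ast(0)=f(0)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{theo:convex}, $f^\ast(\tau)\preceq_0f(\tau)$. Hence $V^\ast=V$ and $Z:=S-S^\ast=E-E^\ast\geq 0$. With $\Phi(v,\,w):=vI(v,\,w)+wI(w,\,v)$, the choice $\varphi(v)=v^2$ in~\eqref{eq:FP} gives
$$ \dot Z=2p^\ast S^\ast+\int\cD\,d(f-f^\ast)+\left(\iint\Phi\,df\,df-\iint\Phi\,df^\ast\,df^\ast\right). $$
The second term is at least $-2\Gamma_2Z$ by the convex order.

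To treat the third, fix $w$ and let $\psi(v):=I(v,\,w)-I(w,\,w)+\Gamma_1(v-w)$. This function is non-decreasing, vanishes at $w$ and is convex on $[w,\,1]$. It is concave on $[0,\,w]$, because $I(v,\,w)=\Sigma(v,\,w)-I(w,\,v)$. Thus $(v-w)\psi(v)=\abs{v-w}\abs{\psi(v)}$ is, on each side of $w$, a product of two non-negative convex functions which are both non-increasing on the left and both non-decreasing on the right. It is therefore convex on $[0,\,1]$. Since $\Phi=(v-w)I(v,\,w)+w\Sigma(v,\,w)$, the symmetric function $\Phi+\Gamma_1(v^2+w^2)$ differs from $(v-w)\psi(v)$ by an affine function of $v$, and so it is separately convex. Using the convex order in one variable at a time, we see that the third term is at least $-2\Gamma_1Z$.

We have proved $\dot Z\geq 2p^\ast S-2(p^\ast+\Gamma)Z$, which gives~\eqref{eq:factor} and then~\eqref{eq:q}. In the last case of the statement $\psi=0$, $\cD(v)+2\Gamma_2v^2$ is affine and $Z(0)=0$, so every inequality used is an equality.
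\end{proof}

One can always take $\Gamma_1=L$. By~\eqref{eq:q}, a prescribed mitigation $\bar q\in(0,\,1)$ is achieved as soon as $p\geq\kappa\Gamma\bar q/(1-\bar q)$. For the reference model of~\cite{TZ19} we have $\Gamma=1+\lambda a^2/2$, and we recover the penetration rate computed there from the beta equilibrium.

\section{Examples}
\label{sect:examples}

\subsection{Saturated and asymmetric responses}
We add to the affine rule of~\cite{TZ19} a response to the relative speed:
$$ I(v,\,w)=P(1-v)+(1-P)(Pw-v)+\zeta(w-v), \qquad 0<P<1, $$
where $\zeta$ is Lipschitz and non-decreasing on $[-1,\,1]$ with $\zeta(0)=0$. Then (A1) holds, and so does (B1) with $\alpha=P$ and $\beta=(1-P)^2$. Hence, under (B2), Theorem~\ref{theo:FP} applies to every such $\zeta$.

If $\zeta$ is odd, and concave on $[0,\,1]$, as for a response which saturates at large speed gaps, then (C$_0$) holds. For a given initial datum, raising the penetration rate leaves the mean speed unchanged and cannot increase any convex risk indicator.

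If instead $\zeta$ is concave on $[-1,\,1]$, so that drivers brake at least as promptly as they accelerate, then (C$_-$) holds. Taking $\varphi(v)=-v$, we conclude that the mean speed, and hence the flux, is a non-decreasing function of the penetration rate at every time. The gain can be strict. For $\zeta(u)=u-u^2/2$ we have $\dot V=P-(1-P+P^2)V-S$, and likewise for $V^\ast$, so that equal initial data give
$$ V^\ast(\tau)-V(\tau)=\int_0^\tau e^{-(1-P+P^2)(\tau-s)}\bigl(S(s)-S^\ast(s)\bigr)\,ds. $$
Under (B2) and for $p^\ast\geq p_0$, this is bounded away from zero for $\tau\geq 1$ by~\eqref{eq:main}, \eqref{eq:Slow} and Lemma~\ref{lem:mean}. Unlike in the affine case, the binary variance control has here a lasting effect on the flux.

\subsection{Speed-dependent sensitivity}
The rule $I(v,\,w)=v(w-v)$ is of follow-the-leader type~\cite{GHR}, with a sensitivity proportional to the speed. It shows that neither (B1) nor the threshold can be omitted from Theorem~\ref{theo:FP}, even for identical initial data and the diffusion coefficient of~\cite{TZ19}.

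\begin{proposition} \label{prop:counter}
In~\eqref{eq:FP} let $D(v)=a\sqrt{v(1-v)}$ with $a>0$, let $p^\ast>1$, and let $f^\ast(0)=f(0)$ have mean in $(0,\,1)$.
\begin{enumerate}[label=(\roman*)]
\item If $I(v,\,w)=v(w-v)$, then $S^\ast(\tau)/S(\tau)\to+\infty$ as $\tau\to+\infty$.
\item For every $N>0$ there are $\epsilon,\,\tau>0$ such that $I(v,\,w)=v(w-v)+\epsilon(1-2v)$, which satisfies (A1) and (B1), gives $S^\ast(\tau)>NS(\tau)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Put $\Lambda:=\lambda a^2$. For any $p^\ast\geq 0$, equations~\eqref{eq:moments} become
$$ \dot V^\ast=-S^\ast, \qquad \dot S^\ast=\Lambda V^\ast(1-V^\ast)-(\Lambda+2p^\ast)S^\ast-2\int v(v-V^\ast)^2\,df^\ast, $$
and the last integral lies between $0$ and $S^\ast$. Since $S^\ast\leq V^\ast$, the mean speed is positive and non-increasing, and then $S^\ast>0$ for $\tau>0$. If $V^\ast$ had a positive limit, the second equation would give $\liminf S^\ast>0$, contradicting the first. Thus $V^\ast\to 0$. The ratio $R^\ast:=S^\ast/V^\ast\in[0,\,1]$ satisfies
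$$ Q_{p^\ast+1}(R^\ast)-\Lambda V^\ast\leq\dot R^\ast\leq Q_{p^\ast}(R^\ast), \qquad Q_b(x):=\Lambda-(\Lambda+2b)x+x^2. $$
For $b\geq 1$ we have $Q_b'\leq-\Lambda$ on $[0,\,1]$ and $Q_b(0)>0>Q_b(1)$. Hence $Q_b$ has a unique zero $x_b\in(0,\,1)$, which is strictly decreasing in $b$. Applying the above inequalities to $R:=S/V$, i.e.\ with rate $0$, and to $R^\ast$ with the given $p^\ast>1$, we find
$$ 0<x_{p^\ast+1}\leq\liminf_{\tau\to+\infty}R^\ast\leq\limsup_{\tau\to+\infty}R^\ast\leq x_{p^\ast}<x_1\leq\liminf_{\tau\to+\infty}R. $$
As $\dot V=-RV$ and $\dot V^\ast=-R^\ast V^\ast$,
$$ \frac{S^\ast}{S}\geq R^\ast\frac{V^\ast}{V}=R^\ast\exp\left(\int_0^\tau(R-R^\ast)\,ds\right)\to+\infty. $$

(ii) By (i) we can fix $\tau$ such that $S^\ast(\tau)>NS(\tau)$ for $\epsilon=0$. By~\eqref{eq:stab}, applied to $I$ and to $I+p^\ast(w-v)$, both variances at time $\tau$ are continuous in $\epsilon$ at $0$. The inequality therefore persists for small $\epsilon>0$.
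\end{proof}

In case (i) the dispersion of the speeds slows the stream down until it stops, and the noise then dies out. The control delays the stop, which keeps the noise active for longer.

\section{Summary and conclusions}
\label{sect:conclusions}
We have shown that the risk mitigation found in~\cite{TZ19} does not depend on the closure of the moment equations. Under (B1) and (B2), a sufficiently strong binary variance control lowers the speed variance at all times and for all initial data, by a factor of optimal order. For $C^{1,1}$ interactions, Lipschitz diffusion coefficients and $\nu\geq\gamma^2$, this is true also in the Boltzmann-type model. Below the threshold the control may increase the variance. In the Fokker-Planck model, the interactions for which convex comparison holds at every penetration rate are exactly those satisfying (C$_0$), while (C$_+$) and (C$_-$) play the same role for the monotone convex orders. All these results concern Lipschitz interactions in space homogeneous traffic. Discontinuous rules such as that of~\cite{TZ18}, and the space inhomogeneous equation, are not covered by our arguments.

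\end{document}
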